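# Parametrically guided estimation in varying coefficient models: uniform normality for exponential-sum guides and a threshold at log n terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing limit theorems for parametrically guided estimators of varying coefficients fix both the coefficient functions and the family of guides. We prove a theorem that is uniform over all coefficient functions of the form guide plus remainder, where both parts are bounded and the remainder has a bounded second derivative. The guide may come from a fixed smooth family. It may also be an exponential sum of order $m\le n^{1/100}$, with unknown frequencies as large as $\exp(n^{1/10})$. Under bounded covariates and standard design and moment conditions, we construct an estimated guide for which the local linear quasi-likelihood estimator is asymptotically normal at interior points. The variance is the same as with a known guide, and the bias bound is multiplied by an explicit factor, which tends to 2 when $m=o(\log n)$. For normal, Poisson and Bernoulli responses we prove lower bounds. The rate $n^{-2/5}$ is attainable if and only if $m=O(\log n)$. The minimax rate is $m^{1/10}n^{-2/5}$ when $m$ grows polynomially, and it is determined up to a factor $(\log m)^{1/10}$ in between. If $m\to\infty$, no estimated guide can inflate the curvature bound of the remainder by less than 2. The estimator of the guide is not computationally efficient.

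**Keywords:** exponential sums; local polynomial smoothing; minimax rates; parametrically guided estimation; quasi-likelihood; varying coefficient model

## 1. Introduction

An analyst who estimates a regression curve often knows what kind of shape to expect, such as a few oscillations or a mixture of decays, but does not know their periods or rates. A parametric fit uses this knowledge and is biased by whatever the model omits. A kernel smoother is protected against such omissions, but its bias grows with the curvature of the whole curve. Guided estimation combines the two by smoothing only what a parametric fit leaves over. In this paper we ask how rich the parametric family can be before the need to estimate it spoils the result.

We work with varying coefficient models (VCMs), in which regression coefficients are functions of a further covariate (Hastie and Tibshirani 1993). Cai, Fan, and Li (2000) established asymptotic normality of local likelihood estimators in these models. The quasi-likelihood of Wedderburn (1974) extends the method to responses for which only a mean and a variance function are specified.

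Parametric guides were introduced for densities by Hjort and Glad (1995). They were developed for regression by Glad (1998), for quasi-likelihood by Fan, Wu, and Feng (2009), and for additive models by Fan, Maity, Wang, and Wu (2013). Our starting point is Davenport, Maity, and Wu (2015), who treated VCMs. Their Theorem 2.1 gives asymptotic normality for a fixed guide, with a bias proportional to the second derivative of the remainder. Their Theorem 2.2 gives the same limit for an estimated guide under the conditions of White (1982), which include a unique pseudo-true parameter. Both results concern one fixed smooth coefficient function and one fixed family, so the guide affects only a constant. More recently, Li and Zhang (2026) obtained minimax rates when the guide is a fixed function supplied by an external source.

A separate literature studies signals that are close to an exponential sum with unknown exponents; see Goldenshluger and Nemirovski (1997), Juditsky and Nemirovski (2010), Harchaoui, Juditsky, Nemirovski, and Ostrovskii (2018), and Ostrovskii (2024). These authors work on a regular grid with Gaussian noise. Their estimators are tractable, and some allow the exponents to change with location, which we do not. Their guarantees are risk bounds containing logarithmic factors in $n$. They do not give limit distributions or identify the number of terms at which the rate of a known guide is lost.

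The main contribution of this paper is a uniform version of the theorems of Davenport et al. (2015), together with lower bounds. It needs no identifiability condition and no smoothness of the design, and for exponential-sum guides it allows the curvature of the coefficient functions to grow faster than any power of $n$. It does require bounded covariates and a new estimator of the guide. We show that estimating the guide leaves the variance unchanged and multiplies the curvature bound of the remainder by at most $1+\lambda_n+o(1)$, for an explicit $\lambda_n$. For sums of order $m\le n^{1/100}$, we have $\lambda_n\to1$ if $m=o(\log n)$, and $\lambda_n$ is bounded if $m=O(\log n)$. In the normal, Poisson and Bernoulli models, no estimator retains the rate $n^{-2/5}$ beyond this threshold.

Several tools are borrowed. We select guides by minimum distance tests in the manner of Yatracos (1985). The use of the minimax theorem to construct the tests, and the idea of leaving the family to reach a factor 2, parallel the work of Bousquet, Kane, and Moran (2019) on density estimation. Our inequality for exponential sums uses the rank argument of Alon (2009). The lower bounds use the power sum constructions of Erdős and Rényi (1957) and Andersson (2008).

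Section 2 describes the model and the estimator and states the limit theorems. Section 3 treats the bandwidth and the minimax rates, and Section 4 discusses limitations. Assumptions and proofs are in the Appendix.

## 2. Guided Estimation for Varying Coefficient Models

We observe independent copies $(\mathbf X_i,T_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf X,T,Y)$. Here $\mathbf X=(1,X_1,\dots,X_q)^T$ with $q$ fixed, and $T$ has density $f$ on $[0,1]$. The conditional mean $\mu=E(Y\mid\mathbf X,T)$ satisfies

$$g(\mu)=\mathbf X^T\boldsymbol\theta(T),\qquad \boldsymbol\theta=(\theta_0,\dots,\theta_q)^T, \tag{1}$$

for a known link $g$ with inverse $\psi$. The target is $\boldsymbol\theta(t_0)$ at a fixed $t_0\in(0,1)$.

We write $|\cdot|$ for the maximum norm of a vector and the induced norm of a matrix, and $\|\cdot\|$ for the uniform norm of a function. The statement $\|\mathbf r''\|\le \ell$ means that every component of $\mathbf r$ has an $\ell$-Lipschitz derivative. Second differences are $\Delta_s^2u(t)=u(t+s)-2u(t)+u(t-s)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. The law of the data, including $\boldsymbol\theta$, may depend on $n$, so all limit statements are uniform over the laws that satisfy their assumptions.

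### 2.1. Framework and Local Likelihood Estimation

Let $Q$ be the quasi-likelihood with working variance function $V$, so that $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. Put $Q_k(z,y)=\partial^kQ\{\psi(z),y\}/\partial z^k$. Given a guide $\hat{\boldsymbol\varphi}$, a kernel $K$ and a bandwidth $h$, the local linear estimator with the additive correction maximizes

$$\sum_{i=1}^nQ\Big[\psi\Big(\mathbf X_i^T\{\boldsymbol\beta_0+(T_i-t_0)\boldsymbol\beta_1+\hat{\boldsymbol\varphi}(T_i)-\hat{\boldsymbol\varphi}(t_0)\}\Big),Y_i\Big]K\Big(\frac{T_i-t_0}h\Big) \tag{2}$$

and sets $\hat{\boldsymbol\theta}(t_0)=\hat{\boldsymbol\beta}_0$. This is the estimator analysed by Davenport et al. (2015). We change only the way in which the guide is estimated.

### 2.2. Guided Estimation

#### 2.2.1. Families of Guides

Fix constants $H,L_0>0$. We consider two types of family $\mathcal G$ of real functions on $[0,1]$.

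**Type I.** The family is $\{\varphi(\cdot,\alpha)\}$, where $\alpha$ ranges over a fixed compact subset of a Euclidean space. The functions are bounded by $H$ and uniformly Lipschitz in $\alpha$, and $\partial^2\varphi/\partial t^2$ is jointly continuous. The parameter need not be identifiable.

**Type II.** The family consists of all real functions with $\|\varphi\|\le H$ of the form

$$\varphi(t)=\sum_kP_k(t)e^{z_kt},\qquad \sum_k(1+\deg P_k)\le m .$$

The $P_k$ are complex polynomials. The moduli of their coefficients, and the numbers $|\operatorname{Im}z_k|$ and $e^{|\operatorname{Re}z_k|}$, are at most $\Omega$. The order $m$ and the bound $\Omega$ may depend on $n$, subject to

$$1\le m\le n^{1/100},\qquad n\le\Omega\le\exp(n^{1/10}).$$

Type II covers polynomials, sinusoids, exponential decays and damped oscillations, with no separation between frequencies. Define

$$\mathcal R(\ell)=\{\mathbf r:[0,1]\to\mathbb R^{q+1}:\ \|\mathbf r\|\le H,\ \|\mathbf r''\|\le\ell\},\qquad \Theta(L)=\mathcal G^{q+1}+\mathcal R(L).$$

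The decomposition of a member of $\Theta(L)$ into guide and remainder need not be unique.

Set $\lambda_n=1$ for Type I. For Type II set

$$\lambda_n=\min\big\{(2N_k)^{1/(2k)}:\ k\ge1,\ 2N_k\le n^{1/80}\big\},\qquad N_k=\binom{2m+k-1}{k}. \tag{3}$$

For large $n$ the value $k=1$ is admissible, so $1\le\lambda_n\le2\sqrt m$.

#### 2.2.2. Estimating the Guide

A global quasi-likelihood fit responds to the size of the remainder, whereas the bias of (2) depends on its curvature. We therefore test, for each possible guide, whether the data are compatible with a remainder of given curvature.

Write $\boldsymbol\vartheta[i]=\mathbf X_i^T\boldsymbol\vartheta(T_i)$ for any vector function $\boldsymbol\vartheta$. Let $\mathcal G^\circ\subset\mathcal G^{q+1}$ be a minimal $n^{-1}$-net and $\mathcal R^\circ\subset\mathcal R(L_0)$ a minimal $n^{-2/9}$-net, both in the uniform norm. Put $\mathcal N=\mathcal G^\circ+\mathcal R^\circ$. A *candidate* is a pair $(\boldsymbol\varphi,\ell)$ with $\boldsymbol\varphi\in\mathcal G^\circ$ and $\ell\in\{0,L_0/n,\dots,L_0\}$. Let

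$$\tau=n^{-4/9}\log n,\qquad \sigma=n^{-41/200}.$$

*Step 1.* For each ordered pair of candidates $(\boldsymbol\varphi,\ell)$, $(\bar{\boldsymbol\varphi},\bar\ell)$, let $\boldsymbol\xi\in[-1,1]^n$ be the maximizer of least Euclidean norm of

$$\min_{\mathbf r\in\mathcal R(\ell),\ \bar{\mathbf r}\in\mathcal R(\bar\ell)}\ \frac1n\sum_{i=1}^n\xi_i\,(\boldsymbol\varphi+\mathbf r-\bar{\boldsymbol\varphi}-\bar{\mathbf r})[i]. \tag{4}$$

The *test vectors* are all $\mathbf a\in\mathbb R^n$ of the form

$$a_i=(\boldsymbol\vartheta-\bar{\boldsymbol\vartheta})[i]\qquad\text{or}\qquad a_i=\xi_i/\psi'(\boldsymbol\vartheta[i]),$$

where $\boldsymbol\vartheta,\bar{\boldsymbol\vartheta}\in\mathcal N$ and $\boldsymbol\xi$ is one of these maximizers. They do not depend on the responses.

*Step 2.* Accept $(\boldsymbol\varphi,\ell)$ if some $\mathbf r\in\mathcal R(\ell)$ satisfies

$$\Big|\frac1n\sum_{i=1}^na_i\big\{Y_i-\psi\big((\boldsymbol\varphi+\mathbf r)[i]\big)\big\}\Big|\le\tau\quad\text{for every test vector }\mathbf a. \tag{5}$$

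*Step 3.* If no candidate is accepted, set $\hat{\boldsymbol\varphi}=0$. Otherwise let $\tilde{\boldsymbol\varphi}$ be the guide of the first accepted candidate in a fixed ordering. For $t\in[\sigma,1-\sigma]$ and $j=0,\dots,q$, define

$$G_j(t)=\max_{(\boldsymbol\varphi,\ell)\text{ accepted}}\big\{\sigma^{-2}\Delta^2_\sigma(\varphi_j-\tilde\varphi_j)(t)-\lambda_n\ell\big\},\qquad \hat\varphi_j(t)=\tilde\varphi_j(t)+\int_{1/2}^t(t-s)G_j(s)\,ds. \tag{6}$$

The final guide need not belong to $\mathcal G^{q+1}$. The construction uses the link, $\mathcal G$, $H$ and $L_0$. It does not use the true curvature $L$, the design density or the bandwidth.

### 2.3. Asymptotic Properties

Let $b_n=(nh)^{-1/2}$, $z=\mathbf X^T\boldsymbol\theta(T)$ and $\mathbf p(v)=(1,v)^T$. Define

$$\boldsymbol\Gamma(t)=f(t)E\{-Q_2(z,Y)\mathbf X\mathbf X^T\mid T=t\},\qquad \boldsymbol\Xi(t)=f(t)E\{Q_1^2(z,Y)\mathbf X\mathbf X^T\mid T=t\}.$$

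Since $\boldsymbol\theta$ may oscillate inside the smoothing window, we average these matrices over the window:

$$\mathbf V_1=\int K(v)\,\mathbf p(v)\mathbf p(v)^T\otimes\boldsymbol\Gamma(t_0+hv)\,dv,\qquad \mathbf V_2=\int K^2(v)\,\mathbf p(v)\mathbf p(v)^T\otimes\boldsymbol\Xi(t_0+hv)\,dv.$$

Let $\mathbf J=(\mathbf I_{q+1},\mathbf 0)$ select the first $q+1$ coordinates, and put

$$\boldsymbol\Sigma_n=\mathbf J\mathbf V_1^{-1}\mathbf V_2\mathbf V_1^{-1}\mathbf J^T,\qquad \mathbf W_n(v)=K(v)\,\mathbf J\mathbf V_1^{-1}\{\mathbf p(v)\otimes\boldsymbol\Gamma(t_0+hv)\},\qquad \bar\kappa_n=\int v^2|\mathbf W_n(v)|\,dv.$$

None of these depends on the guide. Under our assumptions $\bar\kappa_n$ is bounded, and the eigenvalues of $\boldsymbol\Sigma_n$ lie in $[c,C]$.

For a nonrandom sequence $A_n$, we say that a guide *leaves curvature $A_n$* if, on $[t_0-h,t_0+h]$,

$$\boldsymbol\theta-\hat{\boldsymbol\varphi}=\boldsymbol\eta+\mathbf e,\qquad P(\|\boldsymbol\eta''\|\le A_n)\to1,\qquad \|\mathbf e\|=o_p(b_n).$$

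The functions $\boldsymbol\eta$ and $\mathbf e$ may be random. Our first result allows the guide to depend on the data in any way and does not require it to converge.

**Theorem 2.1.** *Assume (A1) and (A2) of Section A.1. Let $h\to0$ and $nh\to\infty$, and suppose that the guide leaves curvature $A_n$ with $A_n^2nh^5=O(1)$. Then (2) has a maximizer with probability tending to one, and any maximizer satisfies*

$$(nh)^{1/2}\boldsymbol\Sigma_n^{-1/2}\{\hat{\boldsymbol\theta}(t_0)-\boldsymbol\theta(t_0)-\mathbf B_n\}\to^dN(\mathbf 0,\mathbf I), \tag{7}$$

*where*

$$\mathbf B_n=\int\mathbf W_n(v)\{\boldsymbol\eta(t_0+hv)-\boldsymbol\eta(t_0)-hv\boldsymbol\eta'(t_0)\}\,dv.$$

*With probability tending to one, $|\mathbf B_n|\le\bar\kappa_nA_nh^2/2$.*

If $\boldsymbol\theta\in\Theta(L)$ and its guide is known, Theorem 2.1 applies with $A_n=L$. The main result says what changes when the guide is unknown.

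**Theorem 2.2.** *Assume (A1) and (A3), and let $\mathcal G$ be of Type I or II. Let $\boldsymbol\theta\in\Theta(L)$ with $0\le L\le L_0$, let $\hat{\boldsymbol\varphi}$ be the guide (6), and let $I$ be a fixed compact subinterval of $(0,1)$.*

*(a) With probability tending to one, $\boldsymbol\theta-\hat{\boldsymbol\varphi}=\boldsymbol\eta+\mathbf e$ on $I$, where*

$$\|\boldsymbol\eta''\|\le(1+\lambda_n)L+o(1),\qquad\|\mathbf e\|\le Cn^{-81/200},$$

*and the $o(1)$ term is nonrandom.*

*(b) If $t_0$ is interior to $I$, $nh\to\infty$ and $\lambda_n^2nh^5=O(1)$, then (7) holds. With probability tending to one,*

$$|\mathbf B_n|\le\tfrac12\bar\kappa_n\{(1+\lambda_n)L+o(1)\}h^2 .$$

*(c) For Type II, put $x_n=m/\log n$. Then $\lambda_n^2\le C\{1+x_n\log(2+x_n)\}$, and $\lambda_n\to1$ if $x_n\to0$.*

Thus, for Type I and for Type II with $m=o(\log n)$, the bias bound is asymptotically twice that of the best guide in the family. The bias $\mathbf B_n$ is random, but it can be dropped from (7) when $\lambda_n^2nh^5\to0$.

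**Remark 1.** Theorem 2.1 recovers the limit of Davenport et al. (2015). Suppose that the law is fixed, $nh^5=O(1)$, and $\boldsymbol\Gamma$ and $\boldsymbol\Xi$ are continuous at $t_0$. Suppose also that $\|\hat{\boldsymbol\varphi}-\boldsymbol\varphi\|=o_p(b_n)$ for a fixed $\boldsymbol\varphi$ such that $\boldsymbol\theta-\boldsymbol\varphi$ is twice continuously differentiable. This covers a fixed guide and a root-$n$ consistent one. Write $\kappa_2=\int v^2K$ and $\nu_0=\int K^2$. Then $\mathbf W_n\to K\mathbf I$ uniformly, so

$$\mathbf B_n=\tfrac12\kappa_2h^2(\boldsymbol\theta-\boldsymbol\varphi)''(t_0)+o(h^2),\qquad \boldsymbol\Sigma_n\to\nu_0(\boldsymbol\Gamma^{-1}\boldsymbol\Xi\boldsymbol\Gamma^{-1})(t_0).$$

Condition (A2) contains an envelope for $Q_3$ that does not appear in their list of assumptions.

**Remark 2.** Over a Type II class the guide is needed even for consistency. Take $q=0$, a uniform design, the normal linear model and $m\ge2$. The function $\theta_0(t)=H\cos\{n(t-t_0)\}$ belongs to $\Theta(0)$ for large $n$. By the Riemann–Lebesgue lemma, the unguided estimator with $h\asymp n^{-1/5}$ tends to $0$, although $\theta_0(t_0)=H$.

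## 3. Optimal Bandwidth and Minimax Rates

The choice $h\asymp(\lambda_n^2n)^{-1/5}$ balances the bias and the standard deviation in Theorem 2.2. Uniformly over $\Theta(L)$, it gives

$$\hat{\boldsymbol\theta}(t_0)-\boldsymbol\theta(t_0)=O_p\big(\lambda_n^{1/5}n^{-2/5}\big). \tag{8}$$

For the lower bounds, define

$$\Lambda_n=\max\Big\{1,\ \frac m{\log n},\ m\Big(\frac{\log m}{\log n}\Big)^2\Big\}.$$

**Theorem 3.1.** *Let $\mathcal G$ be of Type II and fix $L\in(0,L_0]$. Let $(\mathbf X,T)$ have a fixed law satisfying the design conditions in (A3). Let the response be normal with fixed variance, Poisson or Bernoulli, with the canonical link.*

*(a) There is $c>0$ such that, for every $j$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\boldsymbol\theta\in\Theta(L)}P_{\boldsymbol\theta}\big\{|\tilde\theta-\theta_j(t_0)|\ge c\Lambda_n^{1/10}n^{-2/5}\big\}>0,$$

*where the infimum is over all estimators.*

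*(b) Let $m\to\infty$, $h\asymp n^{-1/5}$ and $\kappa<2$. No estimator of the guide, whether or not it takes values in $\mathcal G^{q+1}$, leaves curvature $\kappa L$ along every sequence $\boldsymbol\theta\in\Theta(L)$.*

These three models satisfy (A1) and (A3) on $\Theta(L)$. Combining (8), Theorem 2.2(c) and Theorem 3.1 therefore gives the following, where rates are understood in probability.

**Corollary 3.2.** *In the setting of Theorem 3.1:*

1. *The rate $n^{-2/5}$ is attainable uniformly over $\Theta(L)$ if and only if $m=O(\log n)$.*
2. *If $n^{\epsilon}\le m\le n^{1/100}$ for a fixed $\epsilon>0$, the minimax rate is $m^{1/10}n^{-2/5}$.*
3. *For every $m\le n^{1/100}$, the minimax rate lies between $(1+x_n)^{1/10}n^{-2/5}$ and $\{\log(2+x_n)\}^{1/10}$ times this quantity, up to constants.*
4. *If $m\to\infty$, $m=o(\log n)$ and $h\asymp n^{-1/5}$, the smallest asymptotic factor by which an estimated guide can inflate the curvature bound is exactly 2.*

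*All the upper bounds are attained by (2) with the guide (6).*

The threshold has a simple explanation. An exponential sum with few terms cannot be large near $t_0$ without being comparably large at many other places, where the data detect it. With many more than $\log n$ terms, it can form an isolated peak at $t_0$ and be cancelled elsewhere by an admissible remainder.

## 4. Discussion

We have extended the limit theorem for guided local quasi-likelihood to a uniform statement over large nonlinear families of guides. We have also located, at order $\log n$, the number of exponential terms that can be learned without loss of rate.

The results have limits. Theorem 2.2 assumes bounded covariates and treats interior points, local linear fitting and the additive correction. It applies to the guide (6); for a guide fitted by global quasi-likelihood we claim only Theorem 2.1. The construction searches over large nets, and its exponents were chosen to keep the proof short. It establishes what is asymptotically possible and is not proposed for practical sample sizes.

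Two questions of sharpness remain. When $m/\log n\to\infty$ and $\log m=o(\log n)$, our upper and lower rates may differ by a factor of up to $\{\log(m/\log n)\}^{1/10}$. In addition, the optimality of the factor 2 concerns the curvature left by a guide. We have not determined the exact minimax constant over all estimators of $\boldsymbol\theta(t_0)$.

## References

- Alon N. Perturbed Identity Matrices Have High Rank: Proof and Applications. *Combinatorics, Probability and Computing*. 2009; 18:3–15.
- Andersson J. On Some Power Sum Problems of Montgomery and Turán. *International Mathematics Research Notices*. 2008. arXiv:0706.4131.
- Bousquet O, Kane DM, Moran S. The Optimal Approximation Factor in Density Estimation. 2019. arXiv:1902.05876.
- Cai Z, Fan J, Li R. Efficient Estimation and Inferences for Varying-coefficient Models. *Journal of the American Statistical Association*. 2000; 95:888–902.
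- Davenport CA, Maity A, Wu Y. Parametrically Guided Estimation in Nonparametric Varying Coefficient Models with Quasi-likelihood. *Journal of Nonparametric Statistics*. 2015; 27:195–213.
- Erdős P, Rényi A. A Probabilistic Approach to Problems of Diophantine Approximation. *Illinois Journal of Mathematics*. 1957; 1:303–315.
- Fan J, Maity A, Wang Y, Wu Y. Parametrically Guided Generalised Additive Models with Application to Mergers and Acquisitions Data. *Journal of Nonparametric Statistics*. 2013; 25:109–128.
- Fan J, Wu Y, Feng Y. Local Quasi-likelihood with a Parametric Guide. *The Annals of Statistics*. 2009; 37:4153–4183.
- Glad IK. Parametrically Guided Non-parametric Regression. *Scandinavian Journal of Statistics*. 1998; 25:649–668.
- Goldenshluger A, Nemirovski A. Adaptive De-noising of Signals Satisfying Differential Inequalities. *IEEE Transactions on Information Theory*. 1997; 43:872–889.
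- Harchaoui Z, Juditsky A, Nemirovski A, Ostrovskii D. Adaptive Denoising of Signals with Local Shift-invariant Structure. 2018. arXiv:1806.04028.
- Hastie T, Tibshirani R. Varying-coefficient Models. *Journal of the Royal Statistical Society Series B*. 1993; 55:757–796.
- Hjort NL, Glad IK. Nonparametric Density Estimation with a Parametric Start. *The Annals of Statistics*. 1995; 23:882–904.
- Juditsky A, Nemirovski A. Nonparametric Denoising Signals of Unknown Local Structure, II: Nonparametric Function Recovery. *Applied and Computational Harmonic Analysis*. 2010; 29:354–367.
- Katz NM. An Estimate for Character Sums. *Journal of the American Mathematical Society*. 1989; 2:197–200.
- Kosov ED, Temlyakov VN. Sampling Discretization of the Uniform Norm and Applications. 2023. arXiv:2306.14207.
- Li S, Zhang L. Personalizing Black-box Models for Nonparametric Regression with Minimax Optimality. 2026. arXiv:2601.01432.
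- Ostrovskii DM. Near-optimal and Tractable Estimation under Shift-invariance. 2024. arXiv:2411.03383.
- Tsybakov AB. *Introduction to Nonparametric Estimation*. New York: Springer; 2009.
- van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. New York: Springer; 1996.
- von Bahr B, Esseen CG. Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$. *The Annals of Mathematical Statistics*. 1965; 36:299–303.
- Wedderburn RWM. Quasi-likelihood Functions, Generalized Linear Models, and the Gauss-Newton Method. *Biometrika*. 1974; 61:439–447.
- White H. Maximum Likelihood Estimation of Misspecified Models. *Econometrica*. 1982; 50:1–25.
- Yatracos YG. Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy. *The Annals of Statistics*. 1985; 13:768–774.

## Appendix A. Appendix

### A.1. Assumptions, Definitions and Facts

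Put $w=\psi'/V(\psi)$, so that $Q_1(z,y)=\{y-\psi(z)\}w(z)$.

- **(A1)** The kernel $K$ is a bounded symmetric probability density supported in $[-1,1]$. The functions $\psi$ and $w$ are twice continuously differentiable on $\mathbb R$, with $\psi'>0$ and $w>0$. Also $Q_2(z,y)<0$ for all $z$ and all $y$ in the range of the response.
- **(A2)** For $t$ in a fixed neighborhood of $t_0$, we have $f(t)\le C$, the eigenvalues of $\boldsymbol\Gamma(t)$ and $\boldsymbol\Xi(t)$ lie in $[c,C]$, and
$$E\Big[|\mathbf X|^3\Big\{|Q_1(z,Y)|^3+|Q_2(z,Y)|^{3/2}+\sup_{|x|\le c|\mathbf X|}|Q_3(z+x,Y)|\Big\}\ \Big|\ T=t\Big]\le C.$$
- **(A3)** The design satisfies $c\le f\le C$ on $[0,1]$, $|\mathbf X|\le C$, and $E(\mathbf X\mathbf X^T\mid T)\ge c\mathbf I$. The response satisfies $\operatorname{var}(Y\mid\mathbf X,T)\ge c$ and $E(|Y-\mu|^3\mid\mathbf X,T)\le C$.

Each $Q_k$ is affine in $y$, and $E\{Q_2(z,Y)\mid\mathbf X,T\}=-\psi'(z)w(z)$. Hence (A1) and (A3) imply (A2) when $\|\boldsymbol\theta\|\le2H$.

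We use the following facts.

**(F1)** The set $\mathcal R(\ell)$ is convex, and it is compact in the uniform norm. The logarithm of the size of a minimal $x$-net of $\mathcal R(L_0)$ is at most $Cx^{-1/2}$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

**(F2)** We have $\log|\mathcal G^\circ|\le Cn^{1/9}$. For Type I the left side is $O(\log n)$. A Type II guide is a sum of at most $m$ terms $\alpha t^ke^{zt}$ with $k<m$. On $[0,1]$ each term is $\Omega^2$-Lipschitz in $\alpha$ and in $z$ over their admissible ranges. Rounding them to a grid of mesh $c/(nm\Omega^2)$ gives a cover of radius $1/(2n)$ whose logarithmic size is at most $Cm\log(n\Omega)\le Cn^{11/100}$. Moving the centres into $\mathcal G$ at most doubles the radius.

**(F3)** For any laws $P,\bar P$ and any event $E$, we have $P(E^c)+\bar P(E)\ge\frac12\exp\{-\mathrm{KL}(P,\bar P)\}$ (Tsybakov 2009, Lemma 2.6).

**(F4)** Let $N$ be prime, let $\mathbb F_{N^d}=\mathbb F_N(y)$ with $d\ge2$, and let $\chi$ be a nontrivial multiplicative character of $\mathbb F_{N^d}$. Then $|\sum_{k\in\mathbb F_N}\chi(k-y)|\le(d-1)\sqrt N$ (Katz 1989, Theorem 1).

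The next lemma is an inequality of Remez type, and its proof applies Alon's (2009) rank argument to a matrix of translates. Kosov and Temlyakov (2023) give related inequalities for trigonometric polynomials, including one with an absolute constant when the exceptional set is exponentially small.

**Lemma A.1.** *Let $u:\mathbb R\to\mathbb R$ be continuous, with all its translates in a linear space of dimension at most $2m$. Suppose that $|u|\le y$ on $[t-a,t+a]$ outside a set of measure at most $\delta$. If the positive integers $k$ and $M$ satisfy $2N_k\le M$ and $M^2\delta<a$, then*

$$|u(t)|\le(2N_k)^{1/(2k)}y .$$

*Proof.* We may assume $u(t)\ne0$. Draw $x_1,\dots,x_M$ independently and uniformly from $[0,a]$. For $i\ne l$, the difference $x_i-x_l$ has density at most $1/a$. The probability that some $t+x_i-x_l$ with $i\ne l$ lies in the exceptional set is thus at most $M^2\delta/a<1$. Fix points for which none does.

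The matrix with entries $u(t+x_i-x_l)/u(t)$ has rank at most $2m$, because its columns are translates of $u/u(t)$ evaluated at common points. Its diagonal entries equal 1, and its other entries have modulus at most $\epsilon=y/|u(t)|$. Let $\mathbf A$ be its entrywise $k$th power. The columns of $\mathbf A$ lie in the span of the entrywise products of $k$ vectors from a basis of the original column space, so $\operatorname{rank}\mathbf A\le N_k$.

The trace is at most the sum of the singular values. By the Cauchy–Schwarz inequality,

$$M^2=(\operatorname{tr}\mathbf A)^2\le N_k\sum_{i,l}A_{il}^2\le N_k(M+M^2\epsilon^{2k}).$$

Since $N_k/M\le1/2$, it follows that $\epsilon^{2k}\ge1/(2N_k)$. ∎

### A.2. Proof of Theorem 2.1

Write $v_i=(T_i-t_0)/h$, $K_i=K(v_i)$, $\mathbf Z_i=\mathbf p(v_i)\otimes\mathbf X_i$ and $z_i=\boldsymbol\theta[i]$. Define

$$\mathbf R(v)=b_n^{-1}\{\boldsymbol\eta(t_0+hv)-\boldsymbol\eta(t_0)-hv\boldsymbol\eta'(t_0)\}.$$

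We have $A_nh^2\le Cb_n$. Hence, with probability tending to one, $\|\mathbf e\|\le b_n$ and $\mathbf R$ belongs to the set $\mathcal K$ of $C$-Lipschitz functions on $[-1,1]$ that vanish at 0. We work on this event.

Let $\boldsymbol\delta$ be the vector obtained by stacking $\{\boldsymbol\beta_0-\boldsymbol\theta(t_0)\}/b_n$ and $h\{\boldsymbol\beta_1-\boldsymbol\eta'(t_0)\}/b_n$. Substituting $\hat{\boldsymbol\varphi}=\boldsymbol\theta-\boldsymbol\eta-\mathbf e$ shows that the linear predictor in (2) equals

$$z_i+b_n(\mathbf Z_i^T\boldsymbol\delta-u_i),\qquad u_i=\mathbf X_i^T\big[\mathbf R(v_i)+\{\mathbf e(T_i)-\mathbf e(t_0)\}/b_n\big].$$

By (A1), the objective is concave in $\boldsymbol\delta$. Taylor's formula gives its gradient, uniformly over bounded $\boldsymbol\delta$, as

$$\mathbf S(\boldsymbol\delta)=\mathbf U_n+b_n^2\sum_iK_i\mathbf Z_iQ_2(z_i,Y_i)(\mathbf Z_i^T\boldsymbol\delta-u_i)+O_p(b_n),\qquad \mathbf U_n=b_n\sum_iK_i\mathbf Z_iQ_1(z_i,Y_i).$$

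Indeed, the remainder is at most $Cb_n^3\sum_iK_i|\mathbf X_i|^3\sup|Q_3|$, with the supremum as in (A2), and this has expectation at most $Cnhb_n^3=Cb_n$.

The vector $\mathbf U_n$ has mean zero and covariance $\mathbf V_2$. The third absolute moments of its summands add up to at most $Cb_n$. Lyapunov's theorem therefore gives $\mathbf V_2^{-1/2}\mathbf U_n\to^dN(\mathbf 0,\mathbf I)$.

We next treat the terms containing $Q_2$. For independent centred variables, $E|\sum_i\zeta_i|^{3/2}\le2\sum_iE|\zeta_i|^{3/2}$ (von Bahr and Esseen 1965). Together with (A2), this yields

$$b_n^2\sum_iK_iQ_2(z_i,Y_i)\mathbf Z_i\mathbf Z_i^T=-\mathbf V_1+o_p(1).$$

For each fixed $\mathbf R\in\mathcal K$, it also yields

$$-b_n^2\sum_iK_iQ_2(z_i,Y_i)\mathbf Z_i\mathbf X_i^T\mathbf R(v_i)=\mathbf D_n(\mathbf R)+o_p(1), \tag{A.1}$$

where $\mathbf D_n(\mathbf R)=\int K(v)\{\mathbf p(v)\otimes\boldsymbol\Gamma(t_0+hv)\}\mathbf R(v)\,dv$.

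Now $b_n^2\sum_iK_i|\mathbf X_i|^2|Q_2(z_i,Y_i)|=O_p(1)$. Changing $\mathbf R$ by at most $x$ in the uniform norm therefore changes the left side of (A.1) and $\mathbf D_n(\mathbf R)$ by at most $xO_p(1)$. Since $\mathcal K$ has a finite $x$-net for every $x>0$, (A.1) holds uniformly over $\mathcal K$, and so it holds for our random $\mathbf R$. The same bound shows that the terms involving $\mathbf e$ contribute $o_p(1)$. Thus, uniformly over bounded $\boldsymbol\delta$,

$$\mathbf S(\boldsymbol\delta)=\mathbf V_1(\boldsymbol\delta^*-\boldsymbol\delta)+o_p(1),\qquad\boldsymbol\delta^*=\mathbf V_1^{-1}\{\mathbf U_n+\mathbf D_n(\mathbf R)\}=O_p(1).$$

The eigenvalues of $\mathbf V_1$ lie in $[c,C]$. On any Euclidean sphere of fixed radius about $\boldsymbol\delta^*$, we therefore have $(\boldsymbol\delta-\boldsymbol\delta^*)^T\mathbf S(\boldsymbol\delta)<0$ with probability tending to one. By concavity a maximizer exists, and every maximizer lies inside the sphere. Hence $\hat{\boldsymbol\delta}=\boldsymbol\delta^*+o_p(1)$.

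Multiplying by $b_n\mathbf J$ gives

$$\hat{\boldsymbol\theta}(t_0)-\boldsymbol\theta(t_0)=b_n\mathbf J\mathbf V_1^{-1}\mathbf U_n+\mathbf B_n+o_p(b_n),$$

which proves (7). The bound on $\mathbf B_n$ follows from $|b_n\mathbf R(v)|\le A_nh^2v^2/2$. ∎

### A.3. Proof of Theorem 2.2

All linear predictors below lie in a fixed compact interval, on which $c\le\psi'\le C$ and $|\psi''|\le C$. We take $n$ large throughout.

**Step 1: two events of high probability.** Put $\varepsilon_i=Y_i-\psi(\boldsymbol\theta[i])$. The test vectors have entries bounded by $C$. By (F1) and (F2), their number is at most $\exp(Cn^{1/9})$. Condition on the covariates, symmetrize, and apply the maximal inequality for Rademacher sums. This gives

$$E\max_{\mathbf a}\Big|\frac1n\sum_ia_i\varepsilon_i\Big|\le\frac{Cn^{1/18}}n\,E\Big(\sum_i\varepsilon_i^2\Big)^{1/2}\le Cn^{-4/9}.$$

By Markov's inequality, the maximum is at most $\tau/2$ with probability $1-O(1/\log n)$.

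Next consider the class of functions

$$(\mathbf x,t)\mapsto|\mathbf x^T(\boldsymbol\varphi+\mathbf r-\bar{\boldsymbol\varphi}-\bar{\mathbf r})(t)|,\qquad\boldsymbol\varphi,\bar{\boldsymbol\varphi}\in\mathcal G^\circ,\quad\mathbf r,\bar{\mathbf r}\in\mathcal R(L_0).$$

It is uniformly bounded, and its entropy in the uniform norm at radius $x$ is at most $C(n^{1/9}+x^{-1/2})$. For a bounded class, the expected largest deviation of an empirical mean from its expectation is at most $Cn^{-1/2}$ times the bracketing entropy integral (van der Vaart and Wellner 1996, Theorem 2.14.2). Here that bound is $Cn^{-4/9}$. So all the deviations are at most $\tau$ with probability $1-O(1/\log n)$.

From now on we work on the intersection of these two events, and the argument is deterministic.

**Step 2: a candidate near the truth is accepted.** Write $\boldsymbol\theta=\boldsymbol\varphi^*+\mathbf r^*$ with $\boldsymbol\varphi^*\in\mathcal G^{q+1}$ and $\mathbf r^*\in\mathcal R(L)$. Choose $\boldsymbol\varphi^\circ\in\mathcal G^\circ$ within $1/n$ of $\boldsymbol\varphi^*$, and let $\ell^\circ$ be the smallest grid value that is at least $L$. With $\mathbf r=\mathbf r^*$, the left side of (5) is at most $\tau/2+C/n\le\tau$. Thus $(\boldsymbol\varphi^\circ,\ell^\circ)$ is accepted.

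**Step 3: accepted candidates agree up to their remainders.** Let $(\boldsymbol\varphi,\ell)$ and $(\bar{\boldsymbol\varphi},\bar\ell)$ be accepted, with remainders $\mathbf r$ and $\bar{\mathbf r}$ satisfying (5). Put

$$y_i=(\boldsymbol\varphi+\mathbf r)[i],\qquad \bar y_i=(\bar{\boldsymbol\varphi}+\bar{\mathbf r})[i],\qquad d_i=y_i-\bar y_i,\qquad \|d\|_n^2=n^{-1}\sum_id_i^2.$$

Subtracting the two instances of (5) gives

$$\Big|\frac1n\sum_ia_i\{\psi(y_i)-\psi(\bar y_i)\}\Big|\le2\tau\quad\text{for every test vector }\mathbf a. \tag{A.2}$$

Let $\gamma=n^{-2/9}$, so that $\gamma^2\le\tau$. Choose $\boldsymbol\vartheta,\bar{\boldsymbol\vartheta}\in\mathcal N$ within $\gamma$ of $\boldsymbol\varphi+\mathbf r$ and $\bar{\boldsymbol\varphi}+\bar{\mathbf r}$, respectively.

First take $a_i=(\boldsymbol\vartheta-\bar{\boldsymbol\vartheta})[i]=d_i+O(\gamma)$. Then (A.2) gives $c\|d\|_n^2\le2\tau+C\gamma\|d\|_n$, and so $\|d\|_n^2\le C\tau$.

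Next take $a_i=\xi_i/\psi'(\boldsymbol\vartheta[i])$, where $\boldsymbol\xi$ is the maximizer of (4) for this pair of candidates. By Taylor's formula,

$$\frac{\psi(y_i)-\psi(\bar y_i)}{\psi'(\boldsymbol\vartheta[i])}=d_i+O(d_i^2+\gamma|d_i|).$$

Hence (A.2) gives $n^{-1}\sum_i\xi_id_i\le C\tau$, and the maximal value of (4) is at most $C\tau$.

The objective in (4) is bi-affine on compact convex sets, so the minimax theorem allows us to exchange the maximum and the minimum. There are therefore $\mathbf r_1\in\mathcal R(\ell)$ and $\bar{\mathbf r}_1\in\mathcal R(\bar\ell)$ with

$$\frac1n\sum_i\big|(\boldsymbol\varphi+\mathbf r_1-\bar{\boldsymbol\varphi}-\bar{\mathbf r}_1)[i]\big|\le C\tau.$$

By the second event in Step 1, the corresponding expectation obeys the same bound with a larger constant. For every vector $\mathbf v\neq\mathbf 0$, (A3) gives

$$E(|\mathbf X^T\mathbf v|\mid T)\ge \frac{E\{(\mathbf X^T\mathbf v)^2\mid T\}}{C|\mathbf v|}\ge c|\mathbf v|.$$

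Since $f\ge c$, we conclude that

$$\int_0^1|\boldsymbol\varphi+\mathbf r_1-\bar{\boldsymbol\varphi}-\bar{\mathbf r}_1|\,dt\le C\tau. \tag{A.3}$$

**Step 4: a pointwise bound on second differences.** Fix $j$ and $0<s\le\sigma$. Put $D=\varphi_j-\bar\varphi_j$ and $\zeta=n^{-5/12}$. We have $|\Delta_s^2(r_{1j}-\bar r_{1j})|\le(\ell+\bar\ell)s^2$ on $[\sigma,1-\sigma]$. By (A.3) and Markov's inequality,

$$|\Delta_s^2D|\le(\ell+\bar\ell)s^2+\zeta \tag{A.4}$$

on $[\sigma,1-\sigma]$ outside a set of measure at most $\delta_n=C\tau/\zeta=Cn^{-1/36}\log n$.

We claim that, for all accepted pairs, all $t\in I$ and all $s\le\sigma$,

$$|\Delta_s^2D(t)|\le\{\lambda_n(\ell+\bar\ell)+o(1)\}s^2+\lambda_n\zeta, \tag{A.5}$$

where the $o(1)$ term is nonrandom and uniform.

For Type I, every $t\in I$ is within $\delta_n$ of a point at which (A.4) holds. The functions $D''$ have a common modulus of continuity $\omega$. Moving between the two points changes $\Delta_s^2D$ by at most $s^2\omega(\delta_n)$, which proves (A.5).

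For Type II, extend $D$ to $\mathbb R$ by its formula. The translates of $u=\Delta_s^2D$ lie in the span of at most $2m$ functions $t^ke^{zt}$. Let $a$ be half the distance from $I$ to $\{0,1\}$, and let $M=\lfloor n^{1/80}\rfloor$. Then $[t-a,t+a]\subset[\sigma,1-\sigma]$ for $t\in I$, and

$$M^2\delta_n\le Cn^{1/40-1/36}\log n\to0.$$

Lemma A.1, with the $k$ that attains the minimum in (3), turns (A.4) into (A.5).

Since $\lambda_n\le2n^{1/200}$, we also have

$$\lambda_n\zeta/\sigma^2\le2n^{-1/600},\qquad\lambda_n\sigma^2\le2n^{-81/200}. \tag{A.6}$$

**Step 5: proof of (a).** Now let $D=\varphi_j^\circ-\tilde\varphi_j$, and define

$$D_\sigma(t)=\sigma^{-2}\int_{-\sigma}^\sigma(\sigma-|s|)D(t+s)\,ds.$$

Then

$$D_\sigma''=\sigma^{-2}\Delta_\sigma^2D,\qquad D_\sigma(t)-D(t)=\sigma^{-2}\int_0^\sigma(\sigma-s)\Delta_s^2D(t)\,ds.$$

By (A.5) and (A.6), $|D-D_\sigma|\le Cn^{-81/200}$ on $I$.

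The candidate $(\boldsymbol\varphi^\circ,\ell^\circ)$ takes part in the maximum in (6), so $G_j\ge D_\sigma''-\lambda_n\ell^\circ$. For any accepted $(\boldsymbol\varphi,\ell)$, apply (A.5) and (A.6) to its pairing with $(\boldsymbol\varphi^\circ,\ell^\circ)$. On $I$ this gives

$$\sigma^{-2}\Delta_\sigma^2(\varphi_j-\tilde\varphi_j)-\lambda_n\ell=D_\sigma''+\sigma^{-2}\Delta_\sigma^2(\varphi_j-\varphi_j^\circ)-\lambda_n\ell\le D_\sigma''+\lambda_n\ell^\circ+o(1).$$

As $\ell^\circ\le L+L_0/n$, we obtain $|G_j-D_\sigma''|\le\lambda_nL+o(1)$ on $I$. Set

$$\eta_j(t)=r_j^*(t)+D_\sigma(t)-\int_{1/2}^t(t-s)G_j(s)\,ds,\qquad e_j=(\varphi_j^*-\varphi_j^\circ)+(D-D_\sigma).$$

Then $\theta_j-\hat\varphi_j=\eta_j+e_j$. On $I$ we have $\|\eta_j''\|\le L+\lambda_nL+o(1)$ and $\|e_j\|\le Cn^{-81/200}$, as required.

**Step 6: proof of (b).** The bandwidth condition implies $h\le Cn^{-1/5}$. Hence $b_n\ge cn^{-2/5}$ and $n^{-81/200}=o(b_n)$. By (a), the guide leaves curvature $A_n=(1+\lambda_n)L+o(1)\le C\lambda_n$. Condition (A2) holds by Section A.1, so Theorem 2.1 applies.

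**Step 7: proof of (c).** Standard bounds on binomial coefficients give

$$N_k\le\{e(1+2m/k)\}^k,\qquad N_k\le[e\{1+k/(2m)\}]^{2m}. \tag{A.7}$$

Suppose that $x_n\to0$. Take $k=2ml$ for a fixed positive integer $l$. The second bound gives $\log N_k=O(m)=o(\log n)$, so $k$ is admissible in (3) for large $n$. It also gives $\log\lambda_n\le\{2+\log(1+l)\}/(2l)$. Since $l$ is arbitrary, $\lambda_n\to1$.

In general, put $y=c_0\log n/\log(2+x_n)$ with $c_0\in(0,1)$. Then $m/y=x_n\log(2+x_n)/c_0$ and $1+2m/y\le(2+x_n)^2/c_0$. The function $k\mapsto k\log\{e(1+2m/k)\}$ is increasing, and its value at $y$ is at most

$$c_0\{2+\log(e/c_0)/\log2\}\log n.$$

Fix $c_0$ so small that this is at most $(\log n)/160$. If $y\ge1$, then $k=\lfloor y\rfloor$ is admissible, and the first bound in (A.7) gives $\lambda_n^2\le2e(1+4m/y)$. If $y<1$, then $\lambda_n^2\le4m\le4m/y$. In both cases $\lambda_n^2\le C\{1+x_n\log(2+x_n)\}$. ∎

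### A.4. Proof of Theorem 3.1

Let $\rho$ be an even, infinitely differentiable probability density supported in $[-1,1]$, and let $F(v)=\int\rho(\omega)e^{i\omega v}d\omega$. Then $F$ is a real Schwartz function with $F(0)=1$, $F''(0)<0$ and $|F''|\le|F''(0)|$.

In each of the three response models, the laws of the sample under two uniformly bounded coefficient functions satisfy

$$\mathrm{KL}(P_{\boldsymbol\theta},P_{\bar{\boldsymbol\theta}})\le Cn\int_0^1|\boldsymbol\theta-\bar{\boldsymbol\theta}|^2dt. \tag{A.8}$$

**Proof of (a).** We first construct a real exponential sum $u$ of order at most $m$, with frequencies in $[-1,1]$ and bounded coefficients, such that $\|u\|\le C$ and

$$|u''(v)-F''(v)|\le C\Lambda_n^{-1/2}\qquad\text{for }|v|\le n/2. \tag{A.9}$$

If $\Lambda_n=1$, take $u=0$. Otherwise $m\ge4$ for large $n$. We then find $N\le m/2$ angles $\omega_k\in(-\pi,\pi]$ such that $s_l=N^{-1}\sum_k\cos(l\omega_k)$ satisfies

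$$|s_l|\le C\Lambda_n^{-1/2}\qquad\text{for }1\le|l|\le n. \tag{A.10}$$

There are two cases.

- If $\Lambda_n=m/\log n$, take $N=\lfloor m/2\rfloor$ independent uniform angles, following Erdős and Rényi (1957). By Hoeffding's inequality and a union bound, with positive probability all these $|s_l|$ are at most $\{2\log(4n)/N\}^{1/2}$.
- If $\Lambda_n=m(\log m/\log n)^2$, follow Andersson (2008). Choose a prime $N\in[m/4,m/2]$ and the least $d$ with $N^d>n+1$. Let $y$ generate the multiplicative group of $\mathbb F_{N^d}$, and let $\chi$ be a character of order $N^d-1$. Define $e^{i\omega_k}=\chi(k-y)$ for $k\in\mathbb F_N$. The character $\chi^l$ is nontrivial for $1\le|l|\le n$, so (F4) gives $|s_l|\le(d-1)/\sqrt N\le C\log n/(\sqrt m\log m)$.

For $\omega\in(-\pi,\pi]$, Poisson summation gives $\sum_{l\in\mathbb Z}F(v-l)e^{il\omega}=2\pi\rho(\omega)e^{i\omega v}$, because $\rho$ vanishes at the other points of $\omega+2\pi\mathbb Z$. Take real parts and average over the angles to obtain

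$$u(v):=\frac{2\pi}N\sum_k\rho(\omega_k)\cos(\omega_kv)=F(v)+\sum_{l\ne0}s_lF(v-l).$$

Differentiate twice. For $|v|\le n/2$, the terms with $1\le|l|\le n$ contribute at most $C\Lambda_n^{-1/2}$ by (A.10), and the others contribute at most $C/n$. This proves (A.9).

Put $A=c_1L\Lambda_n^{1/2}$ and $h_0=(nA^2)^{-1/5}$. Let $\boldsymbol\theta$ have all components zero except

$$\theta_j(t)=Ah_0^2F\{(t-t_0)/h_0\},$$

and let $\varphi(t)=Ah_0^2u\{(t-t_0)/h_0\}$. We have $Ah_0^2=A^{1/5}n^{-2/5}\to0$ and $1/h_0\le n/2$ for large $n$. Hence $\varphi\in\mathcal G$ and $\|\theta_j-\varphi\|\le H$. By (A.9), $\|(\theta_j-\varphi)''\|\le L$ if $c_1$ is small enough. Thus both $\boldsymbol\theta$ and $\mathbf 0$ belong to $\Theta(L)$.

By (A.8), the divergence between their laws is at most $CnA^2h_0^5=C$. Their $j$th components differ at $t_0$ by $A^{1/5}n^{-2/5}\asymp\Lambda_n^{1/10}n^{-2/5}$. Applying (F3) to the event $\{\tilde\theta\ge Ah_0^2/2\}$ proves (a).

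**Proof of (b).** Choose positive $\kappa'$ and $\kappa''$ with $\kappa<\kappa'<\kappa''<2$. Let $F_R(v)=R^2F(v/R)/F''(0)$. Then $|F_R''|\le1$, and $\Delta_1^2F_R(0)\to1$ as $R\to\infty$. Fix $R$ with

$$\kappa''\Delta_1^2F_R(0)>\kappa'. \tag{A.11}$$

Since $F_R''$ decays rapidly, we can then fix a period $P$ so large that

$$\sup_v\sum_{l\in\mathbb Z}|F_R''(v-lP)|\le2/\kappa''.$$

The Fourier transform of $F_R$ has compact support. Hence $u(v)=\sum_lF_R(v-lP)$ is a trigonometric polynomial with a fixed number of terms. Moreover,

$$|(F_R-u/2)''(v)|\le\frac12\sum_l|F_R''(v-lP)|\le1/\kappa''.$$

Let $\boldsymbol\theta^\pm$ have all components zero except

$$\theta_0^\pm(t)=\pm\kappa''Lh^2F_R\{(t-t_0)/h\}.$$

Because $m\to\infty$, the functions $\pm\kappa''Lh^2u\{(t-t_0)/h\}/2$ belong to $\mathcal G$ for large $n$. With these as guides, the remainders have second derivative at most $L$ and tend uniformly to zero. Thus $\boldsymbol\theta^\pm\in\Theta(L)$. By (A.8), the divergence between their laws is at most $Cnh^5=O(1)$.

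Suppose that $\hat{\boldsymbol\varphi}$ leaves curvature $\kappa L$ along both sequences. Since $b_n\asymp h^2$, the events

$$E^\pm=\big\{|\Delta_h^2(\theta_0^\pm-\hat\varphi_0)(t_0)|\le\kappa'Lh^2\big\}$$

satisfy $P_{\boldsymbol\theta^\pm}(E^\pm)\to1$. By (A.11), $\Delta_h^2(\theta_0^+-\theta_0^-)(t_0)>2\kappa'Lh^2$, so $E^+$ and $E^-$ are disjoint. This contradicts (F3). ∎
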